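# Byzantine mirror descent: a short proof of the error bound

Claude

*Autonomous unpublished manuscript*

***Abstract*— We study the Byzantine mirror descent algorithm of Ding, Wei, and Jovanović, in which a fraction $\alpha<1/2$ of $m$ workers may report arbitrary gradients. We give a short proof of its $\tilde O(1/\sqrt{mT}+\alpha/\sqrt T)$ error bound for smooth convex objectives. The idea is to apply the basic mirror descent inequality to the gradient noise itself. The noise of all good machines then reduces to one real martingale, and the only concentration result we quote is the scalar Azuma–Hoeffding inequality. Every term of our bound is at most the published one. Read literally, the published statement is false: it needs a rule for choosing a vector median and a normalization of one constant. We supply both and show by examples that neither can be omitted.**

## I. Introduction

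A master that averages gradients from many workers can be misled by a single dishonest one. Byzantine mirror descent [1] defends against this by discarding workers whose reports drift away from those of the majority. Its main guarantee, [1, Theorem 10], says that the adversaries add only $\tilde O(\alpha/\sqrt T)$ to the error after $T$ rounds. We give a simpler, self-contained proof of this guarantee.

### A. System model

Let $\mathcal W\subset\mathbb R^d$ be compact and convex, with diameter $W$ in a norm $\|\cdot\|$. Let $w^\star$ minimize $F(w)=\mathbb E_z f(w;z)$ over $\mathcal W$. An unknown set $\Omega\subseteq[m]$ of $(1-\alpha)m$ workers is good, where $\alpha<1/2$.

In round $t$ the master announces $w_t$, and worker $i$ returns a vector $\nabla_t^i$. A good worker returns $\nabla f(w_t;z_t^i)$. The samples $z_t^i$ are independent of one another and of all earlier rounds. The other workers may return any vectors, chosen with full knowledge of the present and past rounds.

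### B. Related work

The filter is due to Alistarh, Allen-Zhu, and Li [2], as is the observation that its two running sums control the bias of a surviving worker. Ding, Wei, and Jovanović [1] extend their Euclidean argument to 2-smooth spaces. These are the only proofs of the bound that we know. The simplified theory in [3] concerns a different family of methods.

The proof in [1] quotes a mirror descent lemma and a Banach space martingale inequality of Rakhlin and Sridharan [4]. It then uses five propositions and two lemmas to estimate a bias and a variance separately.

Most of our tools are known. Auxiliary iterates driven by noise appear in Nemirovski, Juditsky, Lan, and Shapiro [5]. Bounding the norm of a martingale by a regret inequality and Azuma's inequality is the opening idea of [4]. The use of smoothness in the descent step is standard [6], [7]. The majority argument goes back to Nemirovsky and Yudin; see [8]. Non-Euclidean mini-batching is analyzed in [9], with a constant that depends on the unit ball. The step we have not seen elsewhere is to restart the auxiliary iterates at $w_t$ in each round and run them across the machines.

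### C. Our contributions

Theorem 10 of [1] asserts that, for $\eta\le 1/(2L)$ and with probability at least $1-\delta$,

$$F(\bar w)-F(w^\star)\le\frac{2R^2}{\eta T}+\frac{8WV\Delta(\sqrt{2mT}+4\alpha m\sqrt{2T})}{mT}+\eta\Big(\frac{32V^2\Delta^2}{m}+64\alpha^2V^2\Big),\tag{1}$$

in the notation recalled below. Our proof is simpler in three ways.

- We never estimate the norm of an averaged gradient error. One deterministic inequality, (4), and one real martingale replace the three concentration estimates in [1] for sums over the good machines. This also removes $\Delta^2$ from (1).
- We quote no vector concentration theorem. One elementary lemma handles the algorithm, the mini-batch noise, and the running sums.
- One majority argument handles all three tests of the filter.

We prove (1) under two conditions, (C1) and (C2) of Section III. The first specifies a choice that the algorithm leaves open. The second holds whenever $R$ has the meaning it has in [4], and always in the Euclidean case. If either is dropped, (1) can fail.

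### D. Organization of the paper

Sections II and III give the tools and the algorithm. Section IV proves the bound, Section V treats the simplex, and Section VI concludes. The Appendix contains three short proofs and the two counterexamples.

## II. Preliminaries

Let $\|\cdot\|_*$ be the dual norm. Fix $\delta\in(0,1)$ and put $\ell=\log(6m/\delta)$.

*Definition 1:* Let $\Psi$ be differentiable and 1-strongly convex on a compact convex set $K$, that is,

$$D_\Psi(u,x):=\Psi(u)-\Psi(x)-\langle\nabla\Psi(x),u-x\rangle\ge\tfrac12\|u-x\|^2\qquad(u,x\in K).$$

The *step from $x$ along $g$* is the minimizer of $\langle g,u\rangle+D_\Psi(u,x)$ over $u\in K$.

**Lemma 1:** If $x^+$ is the step from $x$ along $g$, then for all $u\in K$,

$$\langle g,x^+-u\rangle\le D_\Psi(u,x)-D_\Psi(u,x^+)-D_\Psi(x^+,x).\tag{2}$$

If $x_{k+1}$ is the step from $x_k$ along $\lambda g_k$, where $\lambda>0$ and $\|g_k\|_*\le V$, then for all $u\in K$,

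$$\sum_{k=1}^n\langle g_k,x_k-u\rangle\le\frac{D_\Psi(u,x_1)}{\lambda}+\frac{\lambda nV^2}{2}.\tag{3}$$

*Proof:* See Appendix A. ∎

**Lemma 2** (Azuma–Hoeffding, maximal form [10], [11])**:** If $S_0=0,S_1,\dots,S_n$ is a real martingale with $|S_k-S_{k-1}|\le c$, then

$$P\Big(\max_k|S_k|>c\sqrt{2n\ell}\Big)\le2e^{-\ell}.$$

We take steps in two sets. On $\mathcal W$ we use the mirror map $\Phi$ of the algorithm, and write $D=D_\Phi$ and $R^2=\sup_{x,y\in\mathcal W}D(x,y)$. On the unit ball we use the following function, which appears only in the analysis.

*Definition 2:* Fix $R_0>0$ and a differentiable 1-strongly convex function $\Psi_0$ on the unit ball such that $D_{\Psi_0}(u,0)\le R_0^2$ whenever $\|u\|\le1$.

*Remark 1:* Such a pair exists for every norm, since a large multiple of $\|u\|_2^2$ will do. If $\mathcal W$ contains a ball of radius one, a translate of $\Phi$ gives $R_0=R$. For $\|\cdot\|_p$ with $1<p\le2$, the function $\|u\|_p^2/(2(p-1))$ is 1-strongly convex [12], which gives $R_0^2=1/(2(p-1))$.

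*Assumption 1:* Let $\nabla_t=\nabla F(w_t)$. For $i\in\Omega$, the report $\nabla_t^i$ has conditional mean $\nabla_t$ and satisfies $\|\nabla_t^i-\nabla_t\|_*\le V$, where $V>0$.

## III. Byzantine mirror descent

Given one vector per machine, call a vector *$\tau$-central* if more than $m/2$ of the machines have their vectors within $\|\cdot\|_*$-distance $\tau$ of it.

**Algorithm 1** [1]. Fix $w_1\in\mathcal W$, a stepsize $\eta>0$, and thresholds $I_A=4WV\Delta\sqrt{2T}$ and $I_B=4V\Delta\sqrt{2T}$. Set $\Omega_0=[m]$. For $t=1,\dots,T$:

1. For $i\in[m]$, form $A_t^i=\sum_{k\le t}\langle\nabla_k^i,w_k-w_1\rangle$ and $B_t^i=\sum_{k\le t}\nabla_k^i$.
2. Let $A_t^{\rm med}$ be a median of the $A_t^i$. Let $B_t^{\rm med}$ be an $I_B$-central one of the $B_t^i$, and $\nabla_t^{\rm med}$ a $2V$-central one of the $\nabla_t^i$. If there is no candidate, choose arbitrarily.
3. Let $\Omega_t$ consist of those $i\in\Omega_{t-1}$ with
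$$|A_t^i-A_t^{\rm med}|\le I_A,\qquad\|B_t^i-B_t^{\rm med}\|_*\le I_B,\qquad\|\nabla_t^i-\nabla_t^{\rm med}\|_*\le4V.$$
4. Let $w_{t+1}$ be the step in $\mathcal W$ from $w_t$ along $\eta\xi_t$, where $\xi_t=\frac1m\sum_{i\in\Omega_t}\nabla_t^i$.

The output is $\bar w=\frac1T\sum_{t=1}^Tw_{t+1}$.

We impose two conditions.

**(C1)** The master chooses $B_t^{\rm med}$ to be $(I_B/2)$-central whenever one of the $B_t^i$ is.

**(C2)** $\Delta\ge R_0+\sqrt\ell$.

Condition (C1) selects among the choices that [1] permits. For example, the master can take the $B_t^i$ with the smallest ball containing a majority, as in [8]. The same ratio of two between the radii appears in the gradient test above and in the later algorithm of [13].

The value used in [1] is $\Delta=R+2\sqrt{2\log(8\sqrt2\,mT/\delta)}$. It satisfies (C2) whenever $R_0\le R+2$, because the logarithm exceeds both $\ell$ and $2$. In the inequality that [1] quotes from [4], $R^2$ is the Bregman diameter of the *unit ball*, and under that reading we may take $R_0=R$. In every case, (C2) holds once $R$ is replaced by $\max(R,R_0)$ in $\Delta$.

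Appendices D and E show that neither condition can be dropped.

## IV. Convergence analysis

Throughout this section, Assumption 1, (C1), and (C2) hold. For every machine, good or not, put

$$\varepsilon_t^i=\nabla_t^i-\nabla_t,\qquad a_t^i=\sum_{k\le t}\langle\varepsilon_k^i,w_k-w_1\rangle,\qquad b_t^i=\sum_{k\le t}\varepsilon_k^i.$$

Let $r=V\Delta\sqrt{2T}$, so that $I_A=4Wr$ and $I_B=4r$.

### A. One event

The descent step will produce the terms $\langle\varepsilon_t^i,w^\star-w_{t+1}\rangle$. They are not martingale differences, because $w_{t+1}$ depends on $\varepsilon_t^i$. We therefore replace $w_{t+1}$ by a point that does not.

In round $t$, start at $w_t$ and go through the machines $i\in\Omega$ in increasing order, taking a step in $\mathcal W$ along $(10\eta/m)\varepsilon_t^i$ for each. Let $x_t^i$ be the position just before the step of machine $i$, and put

$$h_t=\frac1m\sum_{i\in\Omega}\langle\varepsilon_t^i,w^\star-x_t^i\rangle.$$

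Inequality (3) holds for all $u$ at once, so we may take $u=w_{t+1}$. With $\lambda=10\eta/m$ and $n\le m$, it gives

$$\frac1m\sum_{i\in\Omega}\langle\varepsilon_t^i,w^\star-w_{t+1}\rangle\le h_t+\frac{D(w_{t+1},w_t)}{10\eta}+\frac{5\eta V^2}{m}.\tag{4}$$

**Proposition 3:** With probability at least $1-\delta$, for all $i\in\Omega$ and $t\in[T]$,

$$|a_t^i|\le Wr,\qquad\|b_t^i\|_*\le r,\qquad\Big|\sum_{k\le t}h_k\Big|\le H:=WV\sqrt{2T\ell/m}.$$

Call this event $\mathcal E$.

*Proof:* See Appendix B. ∎

### B. Key upper bounds

**Lemma 4:** On $\mathcal E$, for every $t\in[T]$ we have $\Omega\subseteq\Omega_t$, and every $i\in\Omega_t$ satisfies

$$\|\varepsilon_t^i\|_*\le7V,\qquad\Big|\sum_{k\le t}\langle\varepsilon_k^i,w^\star-w_k\rangle\Big|\le M:=14Wr.$$

*Proof:* See Appendix C. ∎

### C. Statistical error bound

**Theorem 5:** Let $\|\cdot\|$ be any norm. Let $F$ be convex and $L$-smooth, meaning that $\|\nabla F(x)-\nabla F(y)\|_*\le L\|x-y\|$ on $\mathcal W$. Suppose that Assumption 1, (C1), and (C2) hold and that $\eta\le1/(2L)$. Then, with probability at least $1-\delta$,

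$$F(\bar w)-F(w^\star)\le\frac{2R^2}{\eta T}+3WV\sqrt{\frac{2\ell}{mT}}+28\alpha WV\Delta\sqrt{\frac2T}+\eta V^2\Big(\frac{10}{m}+62\alpha^2\Big).\tag{5}$$

Since $\Delta\ge\sqrt\ell\ge1$, this implies (1) term by term.

*Proof:* Work on $\mathcal E$. Let $\beta_t=|\Omega_t\setminus\Omega|/m$, which is nonincreasing from $\beta_0=\alpha$. Let $\rho_t=|\Omega_t|/m=1-\alpha+\beta_t$. Write $D_t=D(w^\star,w_t)$ and $J_t=D(w_{t+1},w_t)\ge\frac12\|w_{t+1}-w_t\|^2$.

*One round.* Convexity, smoothness, and $L\le1/(2\eta)$ give

$$F(w_{t+1})-F(w^\star)\le\langle\nabla_t,w_{t+1}-w^\star\rangle+\frac{J_t}{2\eta}.$$

Multiply by $\rho_t\le1$, substitute $\rho_t\nabla_t=\xi_t-\frac1m\sum_{i\in\Omega_t}\varepsilon_t^i$, and apply (2) with $g=\eta\xi_t$:

$$\rho_t\big(F(w_{t+1})-F(w^\star)\big)\le\frac{D_t-D_{t+1}}{\eta}-\frac{J_t}{2\eta}+\frac1m\sum_{i\in\Omega_t}\langle\varepsilon_t^i,w^\star-w_{t+1}\rangle.$$

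The good machines' part of the last sum is bounded by (4). In the remaining part, replace $w_{t+1}$ by $w_t$. By Lemma 4 and the AM–GM inequality, this costs at most

$$7\beta_tV\sqrt{2J_t}\le\frac{2J_t}{5\eta}+62\eta V^2\beta_t^2.$$

The terms in $J_t$ cancel, since $\frac1{10}+\frac25=\frac12$. Hence

$$\rho_t\big(F(w_{t+1})-F(w^\star)\big)\le p_t+\eta V^2\Big(\frac5m+62\beta_t^2\Big),\tag{6}$$

where

$$p_t=\frac{D_t-D_{t+1}}{\eta}+h_t+\frac1m\sum_{i\in\Omega_t\setminus\Omega}\langle\varepsilon_t^i,w^\star-w_t\rangle.$$

*Summation.* Let $P_s=\sum_{t=s}^Tp_t$. Each machine in $\Omega_s\setminus\Omega$ contributes to $P_s$ from round $s$ through the last round that it survives. Its contribution is therefore $1/m$ times a difference of two sums bounded in Lemma 4. Likewise, $\sum_{t\ge s}h_t$ is a difference of two sums bounded by $H$. For $s=1$ the subtracted sums are empty. Thus

$$P_1\le D_1/\eta+H+\alpha M,\qquad P_s\le R^2/\eta+2H+2\beta_sM.\tag{7}$$

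The weights $\gamma_s=1/\rho_s-1/\rho_{s-1}$ are nonnegative and sum to $1/\rho_T-1\le1$. Since $\rho_{s-1}\rho_s\ge(\frac12+\beta_s)^2\ge2\beta_s$, we have $2\beta_s\gamma_s\le\beta_{s-1}-\beta_s$, and so $\sum_s2\beta_s\gamma_s\le\alpha$. Summation by parts gives

$$\sum_{t=1}^T\frac{p_t}{\rho_t}=P_1+\sum_{s=1}^T\gamma_sP_s\le\frac{2R^2}{\eta}+3H+2\alpha M.$$

Now divide (6) by $\rho_t$, use $\rho_t\ge\frac12$ and $\beta_t\le\alpha\rho_t\le\alpha$, and average over $t$. Convexity of $F$ yields (5). ∎

*Remark 2:* Summation by parts is needed only to reach the constant 64 in (1). Summing (6) directly and using $\rho_t\ge\frac12$ already gives

$$F(\bar w)-F(w^\star)\le\frac2T\Big(\frac{D(w^\star,w_1)}{\eta}+H+\alpha M\Big)+\eta V^2\Big(\frac{10}m+124\alpha^2\Big).\tag{8}$$

The proof of [1, Lemma 9] reaches its constant by treating a surviving report as within $4V$ of $\nabla_t$. The test gives $4V$ from $\nabla_t^{\rm med}$, and hence only $7V$ from $\nabla_t$.

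*Remark 3:* Condition (C1) serves only to keep the good machines. For an arbitrary $I_B$-central choice, the argument of Appendix C gives $\|b_t^i\|_*\le9r$ and $|a_t^i|\le5Wr$ for all survivors, so $M$ is unchanged. Thus (5) still holds on every run in $\mathcal E$ in which no good machine is removed.

## V. Probability simplex case

Let $\mathcal W$ be the probability simplex in dimension $d\ge3$, with the norm $\|\cdot\|_1$, so that $W=2$. Let $\Phi$ be the negative entropy and let $w_1$ be uniform. Here $R$ is infinite, but (8) does not involve $R$.

**Corollary 6:** Take $\Delta=2\sqrt{\log d}+\sqrt\ell$. Under the other hypotheses of Theorem 5, with probability at least $1-\delta$,

$$F(\bar w)-F(w^\star)\le\frac{2\log d}{\eta T}+4V\sqrt{\frac{2\ell}{mT}}+56\alpha V\Delta\sqrt{\frac2T}+\eta V^2\Big(\frac{10}m+124\alpha^2\Big).$$

*Proof:* The negative entropy is 1-strongly convex by Pinsker's inequality. Its steps keep all coordinates positive, so it is differentiable at every iterate and Lemma 1 applies. For $p=1+1/\log d$ we have $\|u\|_p\le\|u\|_1\le e\|u\|_p$. By Remark 1 we may take $\Psi_0(u)=\frac12e^2(\log d)\|u\|_p^2$ and $R_0=2\sqrt{\log d}$, so (C2) holds. Apply (8) with $D(w^\star,w_1)\le\log d$. ∎

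This recovers the logarithmic dependence on $d$ in [1, Theorem 11], although our thresholds differ from the ones stated there.

## VI. Conclusion

Once the choice of median and the scale of the thresholds are specified, the error bound for Byzantine mirror descent follows from the optimality condition for a mirror step, a scalar martingale inequality, and the fact that two majorities intersect. The geometry of the norm enters only through $R_0$, which sets the threshold that a good machine must pass.

## Appendix

### A. Proof of Lemma 1

Optimality of $x^+$ gives $\langle g,x^+-u\rangle\le\langle\nabla\Psi(x^+)-\nabla\Psi(x),u-x^+\rangle$. Expanding the three divergences shows that this is (2). Adding $\langle g,x-x^+\rangle\le\frac12\|g\|_*^2+D_\Psi(x^+,x)$ gives

$$\langle g,x-u\rangle\le D_\Psi(u,x)-D_\Psi(u,x^+)+\tfrac12\|g\|_*^2.$$

Take $x=x_k$ and $g=\lambda g_k$, sum over $k$, and divide by $\lambda$ to get (3).

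### B. Proof of Proposition 3

For $i\in\Omega$, let $y_1^i=0$. Let $y_{t+1}^i$ be the step in the unit ball from $y_t^i$ along $\lambda\varepsilon_t^i$, where $\lambda=(R_0/V)\sqrt{2/T}$. Maximizing over $\|u\|\le1$ in (3) gives, for $t\le T$,

$$\|b_t^i\|_*\le R_0V\sqrt{2T}+|c_t^i|,\qquad c_t^i:=\sum_{k\le t}\langle\varepsilon_k^i,y_k^i\rangle.\tag{9}$$

In each round, reveal the good samples in increasing order of $i$, and then the Byzantine reports and the master's choices. The points $w_t$, $x_t^i$, and $y_t^i$ are determined before $z_t^i$ is revealed. So $a^i$ and $c^i$ are martingales with $T$ increments, bounded by $WV$ and $V$ respectively. The terms $\frac1m\langle\varepsilon_t^i,w^\star-x_t^i\rangle$ are the increments of one more martingale. There are at most $mT$ of them, each bounded by $WV/m$.

Apply Lemma 2 to these at most $3m$ martingales. Outside an event of probability at most $6me^{-\ell}=\delta$, for all $i\in\Omega$ and $t\le T$,

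$$|a_t^i|\le WV\sqrt{2T\ell},\qquad|c_t^i|\le V\sqrt{2T\ell},\qquad\Big|\sum_{k\le t}h_k\Big|\le H.$$

The claim follows from (9) and (C2).

### C. Proof of Lemma 4

Subtracting a common value from all machines does not affect a test. We may therefore regard the three tests as acting on $a_t^i$, $b_t^i$, and $\varepsilon_t^i$. Put $\sigma=Wr$, $r$, and $V$ respectively. In each test the good values have norm at most $\sigma$, and the acceptance radius is $4\sigma$.

The reference point has norm at most $3\sigma$. In the scalar test, the median lies in $[-\sigma,\sigma]$ because a majority of the values do. In the vector tests, every good value is $2\sigma$-central, so the reference point is too, by (C1) or by step 2 of the algorithm. It is then within $2\sigma$ of a good value, because two majorities intersect.

Hence every good value passes, and every passing value has norm at most $7\sigma$. Finally,

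$$\sum_{k\le t}\langle\varepsilon_k^i,w^\star-w_k\rangle=\langle b_t^i,w^\star-w_1\rangle-a_t^i,$$

which for $i\in\Omega_t$ is at most $7Wr+7Wr$ in absolute value.

### D. Failure of (1) without (C1)

Take $\mathcal W=[0,1]$, $\Phi(w)=w^2/2$, $w_1=1$, $\eta=T^{-1/2}$, and $\Delta$ as in [1]. Let $f(w;z)=(1+z)w$ with $z$ uniform on $[-1,1]$, so that $F(w)=w$ and $V=1$. Let $m=3$, with machine 1 Byzantine. Suppose that the master picks the $I_B$-central vector of lowest index. Almost surely $B_t^2\ne B_t^3$.

In round 1, machine 1 places $B_1^1$ at distance exactly $I_B$ from $B_1^2$, on the side away from $B_1^3$. This vector is $I_B$-central, so it is chosen and machine 3 is removed. Machine 1 is also removed, by the gradient test, since $|\varepsilon_1^1|\ge I_B-1>7$.

Medians are taken over all of $[m]$, so in round 2 machine 1 removes machine 2 in the same way. Thus $\Omega_t=\emptyset$ for $t\ge2$, and $\bar w=w_2\ge1-\eta$. As $T\to\infty$, the error tends to 1 while the right side of (1) tends to 0.

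### E. Failure of (1) without (C2)

Let $\|x\|^2=\|x\|_\infty^2+\|x\|_2^2/d$. This function is strongly convex, so the dual norm is 2-smooth, as [1] requires. Also $\|g\|_1/\sqrt2\le\|g\|_*\le\|g\|_1$. Take $\Phi(w)=\|w\|_2^2$ and $\mathcal W=\{w:\|w\|_2\le\frac12\}$, so that $R=1$ and $W\le\sqrt2$.

Let $f(w;z)=\langle e_1+z,w\rangle$ with $z$ uniform on $\{\pm e_1,\dots,\pm e_d\}$, and take $V=1$. Let $\alpha=0$, $m=T$, $\eta=T^{-3/4}$, $w_1=0$, $\delta=\frac12$, and $\Delta$ as in [1].

Choose $d$ so large that, with probability at least $3/4$, all $mT$ samples use different coordinates. Then $\|B_t^i-B_t^j\|_*\ge\sqrt2\,t$ for $i\ne j$. Once $t>\sqrt2I_B$, at most one machine survives, whatever reference point is used.

Round $t$ moves the iterate by at most $\eta|\Omega_t|/m$ in the Euclidean norm. The total movement is therefore at most $\eta(\sqrt2I_B+1)$, which tends to 0 because $I_B=O(\sqrt{T\log T})$. So the error tends to $\frac12$ while the right side of (1) tends to 0.
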